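# On Randomization without a Trusted Server: Local Density, Outliers and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization can be applied by each person to her own record, with no trusted server. Aggarwal found that additive randomization copes badly with public information: the noise must grow with the dimensionality, and outliers remain exposed. We determine how much of this is unavoidable for arbitrary one-round randomization with a public random seed.

Consider $N$ records of doubling dimension $d^*$ in the unit ball of $\mathbb R^d$. We require that, whatever the database, no report can be linked to a record with Bayes probability above $1/k$. The miner must reconstruct the data so that all but a fixed fraction of each record's weight moves by at most $c$ times the distance to its $K$th nearest neighbor. Distances below a precision $1/\Delta$ are rounded up. For $2\le k\le N/8$ and $c$ above an absolute constant, we give one polynomial-time method, which is not told $d^*$, $c$ or $K$, and which succeeds with high probability whenever
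$$K\ \ge\ \mathrm{polylog}(N\Delta)\cdot\left(d+\sqrt{kd}\;e^{O(d^*/c^2)}\right).$$
Up to the logarithmic factors and the constant in the exponent, this condition is necessary for every method in the worst case. We prove this for $k\le K\le N^{0.99}/16$, $2\le d^*\le\min(d,\log_2N)$, $\Delta\ge100cN$, and $d$ above an absolute constant.

## 1 Introduction

The two classical approaches to privacy-preserving data mining differ in whom they trust. In $k$-anonymity [21], a server sees all records and merges them into groups. It can use small groups in dense regions and wide groups around outliers. In randomization [4], each record is perturbed before it is collected, and the miner reconstructs only the aggregate distribution.

Aggarwal [2] analyzed randomization against an adversary who holds a public copy of the records. He concluded that gaussian noise must grow as the square root of the implicit dimensionality. He also pointed out a dilemma: noise which hides the outliers erases the dense regions, while noise which preserves the dense regions exposes the outliers. He traced this to the fact that a record is perturbed without knowledge of the others, and left the problem for future research.

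We therefore ask how close *any* randomization method, additive or not, can come to the local accuracy of a trusted server while protecting every record. We say that a reconstruction has *stretch* $c$ at *resolution* $K$ if it moves most of the weight of each record by at most $c$ times the distance to its $K$th nearest neighbor, down to a precision $1/\Delta$. A trusted server attains stretch 2 at resolution $k$. For Euclidean data and one-round methods with a public seed, our results are the following.

(1) The dilemma can be avoided. For $2\le k\le N/8$, one method protects every record of every database at level $k$. It attains each stretch $c$ above a constant at resolution $d+\sqrt{kd}\,e^{O(d^*/c^2)}$, up to logarithmic factors. It needs no knowledge of the density or of the doubling dimension $d^*$ (Theorem 3.1).

(2) This trade-off is optimal among all such methods, even with unlimited computation, in the parameter range given in the abstract (Theorem 4.1).

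(3) In that range, once $K$ exceeds $d+\sqrt{kd}$ by logarithmic factors and $\Delta\ge100N^2$, the best stretch is of order $\sqrt{1+d^*/\ln(K/\sqrt{kd})}$ (Corollary 4.1). Thus a square-root law holds for all of randomization, but relative to the local spacing of the records rather than their global spread.

The closest algorithms come from locally private clustering. Nissim and Stemmer [17] and Stemmer [22] combine locality-sensitive hashing with private counting and averaging over several rounds. Chang et al. [7] use a tree of private counts in one round, and [10] extends their guarantees. We borrow this general design. These works locate one cluster, or bound a clustering objective with an additive error of at least order $\sqrt N$ on the scale of the whole domain. They do not give a guarantee for each record on its own scale, or a matching bound on the stretch. Feldman et al. [13] obtain density-adaptive estimates from random trees, with a trusted server and a loss polynomial in $d$. The record-by-record benchmark is used for centralized clustering in [11].

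Section 2 sets up the measures of privacy and accuracy. Section 3 presents the method, and Section 4 proves the lower bound. Section 5 discusses what remains open.

## 2 Effects of Public Information and Local Density

The database $\mathcal D$ consists of records $x_1,\dots,x_N$ in the Euclidean unit ball of $\mathbb R^d$. A *randomization method* first draws a public seed, independently of the data. Given the seed, person $i$ independently publishes one report with density $f(\cdot\mid x_i)$. The reports carry no identifiers and appear in random order. The *miner* sees only the seed and the reports. The adversary also knows $\mathcal D$.

**Definition 2.1** *A method is strongly $k$-randomizing if, for every seed, every database of $N$ records, every $i$ and every report $z$,*
$$f(z\mid x_i)\le\frac1k\sum_{l=1}^Nf(z\mid x_l).$$

This says that the Bayes probability of [2, Observation 2.1] never exceeds $1/k$. In particular, the randomization level of [2] (the likelihood rank of the true record) is at most $\ell$ with probability at most $\ell/k$ for a random record. A guarantee which held only on average would be too weak, since publishing a random $1/k$ fraction of the records in the clear essentially meets it.

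**Observation 2.1** *For $2\le k\le N$, a method is strongly $k$-randomizing if and only if all ratios $f(z\mid x)/f(z\mid x')$ are at most $(N-1)/(k-1)$. This number lies between $N/k$ and $2N/k$.*

For necessity, take one record at $x$ and $N-1$ at $x'$. For sufficiency, sum over the other records. This ratio condition is the amplification condition of [12], now called local differential privacy. Its link to re-identification also appears in [6]. It gives protection against an adversary who examines all reports together.

**Observation 2.2** *If all ratios are at most $N/k$, no adversary can pick out the report of a given person with probability above $1/k$.*

We use the clone argument of [14]. Each other report can be generated so that, with probability $k/N$, it is a fresh sample from $f(\cdot\mid x_i)$. These samples are exchangeable with the report of person $i$. The success probability is thus at most $\mathbb E[1/(1+\mathrm{Bin}(N-1,k/N))]\le1/k$.

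We now turn to accuracy. Fix $\Delta\ge2$ and an integer $1\le K\le N$. Let $r_i$ be the least radius $r\ge1/\Delta$ for which the closed ball $B(x_i,r)$ contains at least $K$ records, counting $x_i$ and repetitions.

**Definition 2.2** *A weighted point set $\hat{\mathcal D}$ of total weight $N$ is a $(c,K,\alpha)$-reconstruction if there are measures $\nu_1,\dots,\nu_N$ with $\sum_i\nu_i\le\hat{\mathcal D}$, where $\nu_i$ has mass $1-\alpha$ and is supported in $B(x_i,cr_i)$.*

Each record must therefore find its own share of the output nearby, and no share is counted twice. We make the implicit dimensionality of [2] precise as the doubling dimension.

**Definition 2.3** *The implicit dimensionality of $\mathcal D$ is the least $d^*\ge1$ such that the records in any ball can be covered by at most $2^{d^*}$ balls of half the radius.*

We always have $d^*\le\min(3d,\log_2N)$.

If the records are divided into groups of size at least $K$, the group of $x_i$ has diameter at least $r_i$, apart from the rounding to $1/\Delta$. A standard greedy construction (compare [3, 11]) shows that a trusted server can match this benchmark. We will use it in the analysis only.

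**Lemma 2.1** *The records can be partitioned into groups $G_a$, each with an anchor record $x_a$, such that at least $K$ members of $G_a$ lie in $B(x_a,r_a)$, and every $i\in G_a$ satisfies $\max(r_a,\|x_i-x_a\|)\le2r_i$.*

**Proof:** Scan the records in nondecreasing order of $r_i$. Make $i$ an anchor if no earlier anchor is within $2r_i$ of it. The balls $B(x_a,r_a)$ of the anchors are disjoint, and we put the records of each ball in $G_a$. Every remaining record $i$ joins an earlier anchor within distance $2r_i$, and satisfies the claim.

For $x_i\in B(x_a,r_a)$, it remains to check that $r_a\le2r_i$. Suppose that $r_i<r_a$. Some anchor $a'$ scanned before $a$, possibly $i$ itself, is within $2r_i$ of $x_i$. Hence $2r_a<\|x_a-x_{a'}\|\le r_a+2r_i$. ■

## 3 A Randomization Method which Adapts to the Data

The seed describes several trees of nested random partitions. Each person reports a short, noisy hash of one cell which contains her record. The miner finds the well-populated cells and estimates where their records lie.

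Let $2\le k\le N/8$ and $0<\alpha\le1/2$. Throughout, $C$ denotes an absolute constant which may change between occurrences. We choose a large constant $C_2$, then a large constant $C_1$, and set
$$m=\lceil C_1\ln(N\ln(2\Delta)/\alpha)\rceil,\qquad L=\lceil\log_2(4m\Delta)\rceil,\qquad T=\lceil30m/\alpha\rceil,$$
$$\beta=\frac{\alpha}{C_2Lm^2},\qquad\Gamma=TL(m+3),\qquad F=\frac{C_2\Gamma^2m}{\beta^4},\qquad\tau=F\sqrt{kd},\qquad g=\left\lfloor\frac N{4k}\right\rfloor.$$
Then $g\ge2$, $N/g\le8k$, and $F\le(\ln(N\Delta)/\alpha)^{C}$. The analysis also uses $D=d^*+\ln(Lm/\alpha)$, which satisfies $D\le m$.

"With high probability" will mean that the failure probability is at most $(NmL/\alpha)^{C}e^{-m/C}$, with $C$ independent of $C_1$. For large $C_1$, all such failures below add up to at most $1/N$.

### 3.1 Random Partitions

The seed contains an $m\times d$ matrix $A$ with independent random entries $\pm1/\sqrt m$. By the Johnson–Lindenstrauss lemma [1], with high probability $A$ preserves all distances among the records and the origin within a factor of 2. We fix such an $A$ in the accuracy analysis.

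For $\theta\in\mathbb R^m$, let $P_\theta$ be the distribution on $\mathbb Z^m$ proportional to $e^{-\|y-\theta\|^2/2}$. Write $P_\theta(y)=\exp(\langle\theta,y\rangle-\|y\|^2/2-\psi(\theta))$. The Hessian of $\psi$ is diagonal. Its entries are coordinate variances, which are positive, continuous and periodic, and hence lie in $[1/C,C]$. Taylor's theorem gives
$$\sum_y\frac{P_\theta(y)^2}{P_{\theta'}(y)}=e^{\psi(2\theta-\theta')-2\psi(\theta)+\psi(\theta')}\le e^{C\|\theta-\theta'\|^2},\tag{1}$$
$$\ln\frac{P_{\theta'}(y)}{P_\theta(y)}\le\langle\theta'-\theta,\,y-\nabla\psi(\theta)\rangle-\frac{\|\theta'-\theta\|^2}{C}.\tag{2}$$
It also shows that, under $P_\theta$, the vector $y-\nabla\psi(\theta)$ is centered and subgaussian with parameter $C$.

By periodicity, $\mathbb Ee^{\|y-\theta\|^2/4}\le C^m$ under $P_\theta$. So there is a constant $C_0\ge1$ with $P_\theta(\|y-\theta\|>C_0\sqrt m)\le e^{-m}$. Similarly, $\sum_ye^{-\|y-\theta\|^2/2}\le C^m$, so a ball of radius $O(\sqrt m)$ contains $e^{O(m)}$ lattice points.

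Put $\sigma_j=2^{2-j}$ and $R_j=C_0\sqrt m\,\sigma_j$. For each tree $1\le t\le T$ and level $1\le j\le L$, the seed contains independent standard exponential variables $E_y$, $y\in\mathbb Z^m$. At this tree and level, a record $x$ with $\theta=Ax/\sigma_j$ *selects* the point $y$ which minimizes $E_y/P_\theta(y)$, subject to $\|y-\theta\|\le C_0\sqrt m$.

The level-$j$ *node* of $x$ in tree $t$ is the sequence of its first $j$ selections in that tree. For a node $v$, let $y(v)$ be its last selection multiplied by $\sigma_j$, and let $n(v)$ be its number of records. The root has level 0 and $y(v)=0$. Every record $x$ of a level-$j$ node $v$ satisfies
$$\|Ax-y(v)\|\le R_j.\tag{3}$$

If the constraint on $y$ is dropped, the selection has law $P_\theta$. The minimum value $W(x)$ is then a standard exponential variable, independent of the selection. With high probability, dropping the constraint changes no selection of any record. We therefore state the next two lemmas for the unconstrained selections.

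The first lemma says that most of a small ball falls into few nodes. Known partitions split an entire ball into $e^{O(m/c)}$ cells, where $c$ is the ratio of the diameters [8]. Giving up a small fraction of the ball allows the exponent $m/c^2$ of Euclidean locality-sensitive hashing [5]; a related idea appears in [19]. The rank calculation in the proof is that of the Poisson matching lemma [15].

**Lemma 3.1** *Let $b\ge1$, and let $G$ be a set of records within distance $\sqrt b\,\sigma_j$ of a record $x_a$. In any one tree, the expected fraction of $G$ which lies in level-$j$ nodes with fewer than $3\tau$ records is at most $(\tau e^{Cb}/|G|)^{1/3}$.*

**Proof:** Consider level $j-\ell$ and a record $x\in G$. Let $\theta$ and $\theta'$ be the scaled images of $x$ and $x_a$, and let $\lambda=P_\theta/P_{\theta'}$. For $Y\sim P_{\theta'}$, Equation 1 gives $\mathbb E\lambda(Y)^2\le e^{b_\ell}$, where $b_\ell=Cb\,4^{-\ell}$.

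Rank the lattice points in increasing order of $E_y/P_{\theta'}(y)$. This ranking does not depend on $x$. Suppose that $x$ selects $y$ with minimum value $W$. For $y'\ne y$, the excess $E_{y'}-WP_\theta(y')$ is then standard exponential. Hence $y'$ is ranked before $y$ with probability at most $WP_{\theta'}(y')(\lambda(y)-\lambda(y'))_+$. Let $\rho$ be the rank of the selection, and let $Y'$ be an independent copy of $Y$. By Cauchy–Schwarz,
$$\mathbb E[\rho-1]\le\mathbb E\big[\lambda(Y)(\lambda(Y)-\lambda(Y'))_+\big]\le\sqrt{e^{b_\ell}(e^{b_\ell}-1)}\le\sqrt{b_\ell}\,e^{b_\ell}.$$

Give the point of rank 1 the weight $q_\ell=1$, and the point of rank $r\ge2$ the weight $q_\ell=2^{-\ell}/(r(r-1))$. These weights sum to $1+2^{-\ell}$. The weight of the point selected by $x$ satisfies
$$\mathbb Eq_\ell^{-1/2}\le1+2^{(\ell+1)/2}\,\mathbb E[\rho-1]\le\exp\big(b_\ell+C\sqrt b\,2^{-\ell/2}\big).$$

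For a level-$j$ node $v$, let $q(v)$ be the product of the weights of its selections, and let $n_G(v)$ count its records from $G$. Then $\sum_vq(v)\le\prod_{\ell\ge0}(1+2^{-\ell})<5$. The levels are independent, so $\mathbb E\sum_vn_G(v)q(v)^{-1/2}\le|G|e^{Cb}$. By Hölder's inequality,
$$\sum_{v:\,n_G(v)<3\tau}n_G(v)\le(3\tau)^{1/3}\sum_vn_G(v)^{2/3}\le(15\tau)^{1/3}\Big(\sum_vn_G(v)q(v)^{-1/2}\Big)^{2/3}.$$
Take expectations, apply Jensen's inequality, and divide by $|G|$. ■

The second lemma shows that the width of a node is usually governed by $d^*$, although the construction does not involve $d^*$.

**Lemma 3.2** *Fix a record $x$ and a tree. With probability at least $1-\alpha/20$, for every $1\le j\le L$, all records in the level-$j$ node of $x$ are within $C\sqrt D\,\sigma_j$ of $x$. In this case we call $x$ tight in that tree.*

**Proof:** Let $\mathcal S$ be the set of unit vectors in the directions $Ax'-Ax$, over records $x'$ with $\|x'-x\|\ge\sigma_L$. Let $0<\gamma\le1$. The records with $r\le\|x'-x\|\le2r$ can be divided into $(C/\gamma)^{d^*}$ sets of diameter at most $\gamma r$. The directions from each set have diameter $O(\gamma)$. At most $L$ such shells are needed, so $\mathcal S$ has a $\gamma$-net of size $L(C/\gamma)^{d^*}$.

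Fix $j$, let $y$ be the selection of $x$, and put $\theta=Ax/\sigma_j$ and $\delta=\alpha/(60L)$. Each of the following holds with probability at least $1-\delta$:
$$\sup_{e\in\mathcal S}\langle e,y-\nabla\psi(\theta)\rangle\le C\sqrt D,\qquad W(x)\ge\delta,\qquad\max_{x'\in\mathcal D}W(x')\le\ln(N/\delta).$$
The first is the tail form of Dudley's entropy bound [23, Theorem 8.1.6]. The others hold because each $W$ is standard exponential.

Assume all three. Suppose that a record $x'$ at distance at least $\sigma_L$ also selects $y$, and let $\theta'=Ax'/\sigma_j$. Then $P_{\theta'}(y)/P_\theta(y)=W(x)/W(x')\ge e^{-CD}$. Equation 2 gives
$$-CD\le C\sqrt D\,\|\theta'-\theta\|-\|\theta'-\theta\|^2/C.$$
Thus $\|\theta'-\theta\|\le C\sqrt D$, and $\|x'-x\|\le C\sqrt D\,\sigma_j$. Records closer than $\sigma_L$ satisfy this automatically. A union bound over the levels finishes the proof. ■

### 3.2 The Perturbing Distribution

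For a record $x$ in a level-$j$ node $v$, define the offset $o=(Ax-y(v))/R_j$. It has norm at most 1. Define the following numbers in $[0,1]$:
$$\phi_0(x)=1,\qquad\phi_l(x)=\frac{1+o_l}2\quad(1\le l\le m),\qquad\phi_{m+1}(x)=\|o\|^2,\qquad\phi_*(x)=1.$$
Let $S_j=R_j/\beta$. A person with record $x$ acts as follows.

1. She picks one of the $\Gamma$ *roles* $(t,j,l)$ uniformly, where $l\in\{0,\dots,m+1,*\}$. Let $v$ be her level-$j$ node in tree $t$.
2. She independently draws $w\sim N(0,I_d)$, a uniform phase $\xi\in[0,2\pi]$, and hash functions $H$ and $H'$ on the nodes. Their values are uniform and pairwise independent in $\{1,\dots,g\}$ and $\{\pm1\}$ respectively.
3. With probability $\phi_l(x)/2$ she is *truthful*. She then sets $h=H(v)$, and sets $\varepsilon$ to be $H'(v)$ times a fresh random sign of mean $\cos(\langle w,x\rangle/S_j+\xi)$. Otherwise she draws $(h,\varepsilon)$ uniformly.
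4. She publishes her role, $w,\xi,H,H',h$ and $\varepsilon$.

Only $(h,\varepsilon)$ depends on $x$, and each of its values has conditional probability at least $1/(4g)$. All likelihood ratios are therefore at most $4g\le N/k$, for every seed. Observations 2.1 and 2.2 apply.

A report *matches* a node $u$ if its role has the tree and level of $u$, and $h=H(u)$. Let $Y_l(u)$ count the matching reports whose role ends in $l$. For $0\le l\le m+1$, put
$$n_l(u)=\sum_{x\in u}\phi_l(x),\qquad\hat n_l(u)=\frac{2(\Gamma Y_l(u)-N/g)}{1-1/g}.$$
We write $\hat n=\hat n_0$, with $\hat n=N$ at a root. Let $u^*$ be the set of records in $u$ whose owners are truthful and have the role $(t,j,*)$, where $t$ and $j$ are the tree and level of $u$.

Call a level-$j$ child $u$ of $v$ a *candidate* if $\|y(u)-y(v)\|\le3R_j$. A node has $e^{O(m)}$ candidate children. By Equation 3, these include all its nonempty children.

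**Lemma 3.3** *With high probability, the following hold for all candidate children $u$ of nonempty nodes. For $0\le l\le m+1$, both $\hat n_l(u)$ and $2\Gamma\sum_{x\in u^*}\phi_l(x)$ are within $\beta\max(n(u),\tau)$ of $n_l(u)$. At most $C(k+m)$ reports with $l=*$ from outside $u^*$ match $u$.*

**Proof:** Fix the seed. The persons contribute independently to $Y_l(u)$. A record $x$ does so with probability
$$\frac1\Gamma\left(\frac1g+\mathbf 1[x\in u]\,\frac{\phi_l(x)(1-1/g)}2\right).$$
Hence $\hat n_l(u)$ is unbiased, and $\mathbb EY_l(u)\le(8k+n(u))/\Gamma$. For any fixed $C'$, Bernstein's inequality bounds the error by $C(\sqrt{\Gamma m(n(u)+k)}+\Gamma m)$, except with probability $e^{-C'm}$. This error is at most $\beta\max(n(u),\tau)$ by the choice of $\tau$.

The same argument applies to the sum over $u^*$, which includes each record of $u$ independently with probability $1/(2\Gamma)$. The last count is a sum of independent indicators with mean at most $8k$. For large $C'$, we can take a union bound over $l$ and the $TLNe^{O(m)}$ nodes. ■

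### 3.3 Reconstructing the Distribution

We describe the miner and analyze it on the event of Lemma 3.3.

**Nodes.** The miner retains each root. Going down the trees, it retains each candidate child $u$ of a retained node for which $\hat n(u)\ge2\tau$. By induction, every retained node other than a root has $n(u)\ge\tau$, and so $|\hat n(u)-n(u)|\le\beta n(u)$. Every node with $n(u)\ge3\tau$ is retained. The miner gives up if it retains more than $N$ nodes on one level of a tree, which does not happen on this event.

**Weights.** A retained node $v$ receives the weight
$$\frac1T\Big((1+2\beta)\hat n(v)-(1-2\beta)\sum_{u\text{ a retained child of }v}\hat n(u)\Big).\tag{4}$$
This is at least $1/T$ times the number of records whose deepest retained node in that tree is $v$. The weights of all trees sum to at most $N(1+2\beta)+4\beta(1+\beta)LN\le N(1+7\beta L)$. The miner finally rescales them to sum to $N$.

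**Positions.** A single node may hold too few records to be located in $\mathbb R^d$, so the miner pools it with similar nodes. For sets of records $u$ and $v$, let $\mathrm{dis}(u,v)$ be the mean of $\|Ax-Ax'\|^2$ over $x\in u$ and $x'\in v$.

Let $v$ be retained at level $j'$, with ancestors $v_1,\dots,v_{j'}=v$. For $j\le j'$, a *$j$-neighbor* of $v$ is a retained level-$j$ node $u$, in any tree, with $\|y(u)-y(v_j)\|\le6R_j$. For such a node, $p=y(u)-y(v)$ has norm at most $8R_j$. Let $\bar o$ denote the mean offset in a node, and $\kappa$ the mean squared norm of the offset. Then
$$\mathrm{dis}(u,v)=\|p\|^2+R_j^2\kappa_u+R_{j'}^2\kappa_v+2\langle p,R_j\bar o_u-R_{j'}\bar o_v\rangle-2R_jR_{j'}\langle\bar o_u,\bar o_v\rangle.$$
The ratios $\hat n_l/\hat n$ determine $\kappa$ and each coordinate of $\bar o$ to within $O(\beta)$. Substituting them gives an estimate $\widehat{\mathrm{dis}}(u,v)$ with error $O(\beta\sqrt mR_j^2)\le\sigma_j^2$. By Lemma 3.3, replacing $u$ by $u^*$ also changes these moments by only $O(\beta)$. Therefore
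$$|\widehat{\mathrm{dis}}(u,v)-\mathrm{dis}(u,v)|\le\sigma_j^2,\qquad|\mathrm{dis}(u^*,v)-\mathrm{dis}(u,v)|\le\sigma_j^2.\tag{5}$$

To locate $v$, the miner starts from $z_0=0$ and performs the following steps for $j=1,\dots,j'$.

1. Sort the $j$-neighbors by increasing $\widehat{\mathrm{dis}}(u,v)$. Let the *pool* $U_j$ be the shortest initial segment with $\hat n(U_j):=\sum_{u\in U_j}\hat n(u)\ge Fd$. If there is none, stop.
2. For each report $i$ with level $j$ and $l=*$, compute
$$V_i=-2S_j\,\varepsilon_i\sin\!\big(\langle w_i,z_{j-1}\rangle/S_j+\xi_i\big)\,w_i\sum_{u\in U_j\text{ matched by }i}H_i'(u).$$
3. Set
$$z_j=z_{j-1}+\frac{2\Gamma}{\hat n(U_j)}\sum_iV_i,\qquad e_j=3\sigma_j^2+\max_{u\in U_j}\widehat{\mathrm{dis}}(u,v).$$

The position $z(v)$ is the computed $z_j$ with the smallest $e_j$, or the origin if there is none. The output consists of the points $z(v)$ with their weights.

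The counting step is local hashing [24]. The sign $\varepsilon$ encodes a random Fourier feature [20]. It lets the miner measure a record relative to a point $z_{j-1}$ which the owner of the record never learns.

**Lemma 3.4** *With high probability, for every retained node $v$, every record $x\in v$, and every computed $z_j$ with $j\ge1$,*
$$\|z_j-x\|\le3\sqrt{e_j}+\max_{x'\in v}\|x'-x\|.$$

**Proof:** Condition on the seed, the roles, who is truthful, and all $H_i$ and $h_i$. This fixes the retained nodes and the pools. Let $U^*$ be the union of the disjoint sets $u^*$ for $u\in U_j$, and let $\bar x_j$ be its mean. We show by induction on $j$ that
$$\|z_j-\bar x_j\|\le\sigma_j.\tag{6}$$

Condition also on the reports of levels less than $j$, which fixes $q=z_{j-1}$. By Equation 3 and the choice of $A$, every record in a $j$-neighbor is within $16R_j$ of $x$. The induction hypothesis gives $\|q-x\|\le16R_{j-1}+\sigma_{j-1}\le34R_j$, and this bound is also true for $j=1$. Hence $\|x_i-q\|\le50R_j$ for $i\in U^*$.

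We first compute the mean of the update. If $i\notin u^*$, the term of $V_i$ belonging to $u$ contains an independent uniform sign, and has mean zero. If $i\in u^*$, averaging over the fresh sign, then $\xi_i$, then $w_i$, shows that this term has mean
$$S_j\,\mathbb E\big[\sin(\langle w,x_i-q\rangle/S_j)\,w\big]=(x_i-q)\,e^{-\|x_i-q\|^2/(2S_j^2)}.$$
The exponential factor is $1-O(\beta^2)$, and $2\Gamma|U^*|/\hat n(U_j)=1+O(\beta)$. Thus $\|\mathbb Ez_j-\bar x_j\|=O(\beta R_j)$.

Next we bound the fluctuation. Let $m_i$ be the number of pool nodes matched by report $i$. The $V_i$ are independent, and each is subgaussian in every direction with parameter $CS_jm_i$. A union bound over a $1/2$-net of the sphere gives, except with probability $e^{-m}$,
$$\Big\|\sum_i(V_i-\mathbb EV_i)\Big\|\le CS_j\Big((d+m)\sum_im_i^2\Big)^{1/2}.$$
Let $n=\sum_{u\in U_j}n(u)$, so that $n\ge Fd/2$ and $|U_j|\le n/\tau$. Write $m_i=\mathbf 1[i\in U^*]+m_i'$. We have $m_i'\le|U_j|$, and $\sum_im_i'\le C|U_j|(k+m)$ by Lemma 3.3. Hence $\sum_im_i^2\le2n+C(n/\tau)^2(k+m)$, and
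$$\|z_j-\mathbb Ez_j\|\le C\Gamma S_j\left(\frac{d+m}{Fd}+\frac{(d+m)(k+m)}{F^2kd}\right)^{1/2}\le C\Gamma S_j\sqrt{\frac mF}=O(\beta R_j).$$
Since $\beta R_j=C_0\beta\sqrt m\,\sigma_j$, Equation 6 follows from the choice of $\beta$. There are at most $TNL^2$ pairs $(v,j)$, so it holds for all of them with high probability.

Finally, Equation 5 gives $e_j\ge\sigma_j^2+\mathrm{dis}(u^*,v)$ for each $u\in U_j$. By convexity, the distance from $\bar x_j$ to the mean of $v$ is at most $2\max_u\sqrt{\mathrm{dis}(u^*,v)}\le2\sqrt{e_j}$. Combine this with Equation 6. ■

### 3.4 Accuracy of the Reconstruction

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $2\le k\le N/8$, $\Delta\ge2$ and $0<\alpha\le1/2$. The method above depends only on $N,d,k,\Delta,\alpha$ and is strongly $k$-randomizing. For every database, with probability at least $1-1/N$, its output is a $(c,K,\alpha)$-reconstruction simultaneously for all $c\ge C$ and $K\le N$ such that*
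$$K\ge\left(\frac{\ln(N\Delta)}\alpha\right)^{C}\left(d+\sqrt{kd}\;e^{Cd^*/c^2}\right),\tag{7}$$
*where $d^*$ is the implicit dimensionality of the database. With real arithmetic and random access to the seed, the running time is polynomial in $N,d,\log\Delta$ and $1/\alpha$.*

**Proof:** Privacy was shown in Section 3.2. The time bound holds because $e^{O(m)}$ is polynomial in the stated parameters. For accuracy, it suffices to fix $K$ and the least admissible $c$, and then take a union bound over $K$.

Put $b=\max(1,C_3D/c^2)$ for a large constant $C_3$. We may assume $c^2\ge C_3$, so that $1\le b\le D\le m$. By the definition of $D$, Equation 7 with a large enough $C$ implies
$$K\ge Fd,\qquad K\ge(20/\alpha)^3\,\tau e^{C'b},\tag{8}$$
where $C'$ is the constant of Lemma 3.1.

Let $s_j=\sqrt b\,\sigma_j$. Then $s_j\le R_j$, $s_1\ge2$ and $s_L\le1/\Delta$. Take the groups of Lemma 2.1. For $i\in G_a$, let $j(i)$ be the largest $j\le L$ with $s_j\ge\max(r_a,\|x_i-x_a\|)$. Then $s_{j(i)}\le4r_i$. Define
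$$G_{a,j}=\{i\in G_a:j(i)\ge j\}.$$
This set lies in $B(x_a,s_j)$. If it is nonempty, it contains all members of $G_a$ in $B(x_a,r_a)$, and so has size at least $K$.

Call a pair $(i,t)$ *$j$-good* if $x_i$ is tight in tree $t$ and its level-$j$ node there has at least $3\tau$ records. By Lemmas 3.1 and 3.2 and Equation 8, the expected fraction of $G_{a,j}$ which is not $j$-good in a given tree is at most $\alpha/10$. The trees are independent. By the Chernoff bound, except with probability $e^{-\alpha T/30}\le e^{-m}$,
$$\#\{j\text{-good pairs }(i,t):i\in G_{a,j}\}\ge(1-\alpha/5)\,T\,|G_{a,j}|.\tag{9}$$
With high probability this holds for all $a$ and $j$, also for the constrained selections.

Let $(i,t)$ be $j$-good with $i\in G_{a,j}$. Let $v$ be the deepest retained node of $x_i$ in tree $t$, whose level is at least $j$. We claim that
$$\|z(v)-x_a\|\le C\sqrt D\,\sigma_j.\tag{10}$$

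Let $\mathcal U$ consist of the level-$j$ nodes of all the pairs counted in Equation 9. These nodes are retained, and their counts sum to at least $TK/2\ge2Fd$. The same is true of their ancestors at each level $1\le l\le j$. Each such ancestor $u$ satisfies
$$\|y(u)-y(v_l)\|\le2R_l+4s_j\le6R_l,$$
and is therefore an $l$-neighbor of $v$. So the procedure for $v$ computes $z_1,\dots,z_j$ without stopping.

By tightness, any record of a node in $\mathcal U$ is within $C\sqrt D\,\sigma_j+2s_j\le C\sqrt D\,\sigma_j$ of any record of $v$. Hence $\widehat{\mathrm{dis}}(u,v)\le CD\sigma_j^2$ for all $u\in\mathcal U$. The nodes of $\mathcal U$ alone would fill the pool, and the pool is filled in increasing order of $\widehat{\mathrm{dis}}$. It follows that $e_j\le CD\sigma_j^2$. The index chosen for $z(v)$ has a value of $e$ which is no larger. Lemma 3.4 and the tightness of $x_i$ now give Equation 10.

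It remains to divide the output among the records. For each pair $(i,t)$, place a token of weight $1/T$ at the position of the deepest retained node of $x_i$ in tree $t$. By Equation 4, the output before rescaling dominates the sum of the tokens. By Equations 9 and 10, the tokens of $G_a$ within $C\sqrt D\,\sigma_j$ of $x_a$ weigh at least $(1-\alpha/5)|G_{a,j}|$.

Serve the members of $G_a$ in decreasing order of $j(i)$. Give each member weight $1-\alpha/5$ from the tokens of $G_a$ within $C\sqrt D\,\sigma_{j(i)}$ of $x_a$. Enough weight is always left, because $i$ and everyone served before it belong to $G_{a,j(i)}$. The distance of this weight from $x_i$ is at most
$$C\sqrt D\,\sigma_{j(i)}+s_{j(i)}\le C\sqrt{D/b}\;r_i\le c\,r_i,$$
provided that $C_3$ is large. After rescaling, each record still has weight at least $(1-\alpha/5)/(1+7\beta L)\ge1-\alpha$. ■

**Conclusion 3.1** *At the resolutions allowed by Equation 7, randomization can protect the outliers and still reconstruct each region on its own scale. No person needs to know anything about the other records.*

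## 4 Effects of High Dimensionality

We now show that the form of Equation 7 is forced. Throughout this section we assume
$$d\ge C,\quad 2\le k\le N,\quad2\le d^*\le\min(d,\log_2N),\quad c\ge1,\quad\Delta\ge100cN,\quad K\le N^{0.99}/16.\tag{11}$$
We build a random database with many small clusters. An accurate miner must learn about $d$ bits for each cluster, and we bound how quickly the reports can supply them.

Set
$$M=2^{\lfloor d^*/100\rfloor},\qquad h=\left\lfloor\frac N{16KM}\right\rfloor,\qquad J=hM,\qquad\lambda=\frac1{10h},\qquad\eta=(100c)^{-2}.$$
Then $h\ge1$ and $16K\le N/J\le32K$. For $1\le e\le h$, let $Q_e$ be the cube $\{\pm\lambda/\sqrt d\}^d$, translated by $4\lambda e$ along the first axis. These cubes lie in the unit ball and are at least $2\lambda$ apart. The database is generated in three steps.

1. Choose $M$ independent uniform *centers* in each cube. Call them $\theta_1,\dots,\theta_J$.
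2. From each center, generate $M$ independent *sites* in its cube by flipping each coordinate independently with probability $\eta$.
3. Draw the $N$ records independently and uniformly from the $JM$ sites.

The implicit dimensionality is always at most $d^*$. A ball of radius $r<4\lambda$ meets at most three cubes, and so contains at most $3M^2$ sites. For $r\ge4\lambda$, four balls of radius $r/2$ centered on the axis suffice, since all sites are within $\lambda$ of the axis. Finally, $\max(4,3M^2)\le2^{d^*}$.

Let $I$ be the mutual information between the sites and the reports, given the seed.

**Lemma 4.1** *If the miner produces a $(c,K,1/2)$-reconstruction of this database with probability at least $2/3$, then $I\ge Jd/24$.*

**Proof:** Fix a center $\theta_s$. Call one of its sites *near* if at most $16\eta d$ coordinates were flipped. A near site is within $0.08\lambda/c$ of $\theta_s$. By two applications of Markov's inequality, at least half of the sites are near with probability at least $7/8$. In that case, the number of records at near sites is binomial with mean at least $8K$. By Chebyshev's inequality, it is less than $K$ with probability at most $8/49$.

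If there are $K$ such records, each has $r_i\le0.16\lambda/c$, since $1/\Delta\le0.1\lambda/c$. A successful reconstruction then puts weight at least $K/2$ within distance $\lambda/4$ of $\theta_s$. Call a cube vertex *listed* if the output puts this much weight within $\lambda/4$ of it. If the total weight is not $N$, list nothing. Each center is listed with probability at least $1-1/8-8/49-1/3>1/3$.

The vertices in a ball of radius $\lambda/4$ belong to one cube, and any two differ in at most $d/16$ coordinates. By Hoeffding's inequality, there are at most $2^de^{-d/3}$ of them. So at most $(2N/K)2^de^{-d/3}$ vertices are listed.

Now pick $s$ uniformly, and replace $\theta_s$ by a fresh uniform vertex of the same cube, independent of the output. This vertex is listed with probability at most
$$\frac{2N}{Kh}e^{-d/3}\le64Me^{-d/3}\le e^{-d/4}.$$
By the data processing inequality for relative entropy, the average over $s$ of the mutual information between $\theta_s$ and the miner's input is at least $d/12-\ln2\ge d/24$. The centers are independent of one another and of the seed, and affect the reports only through the sites. The sum of these $J$ informations is therefore at most $I$. ■

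The next lemma combines the usual information approach to local privacy [9] with hypercontractivity, which was used for hashing lower bounds in [16].

**Lemma 4.2** *Every strongly $k$-randomizing method satisfies $I\le N\ln N$ and*
$$I\le\frac{64NK}k\,\zeta,\qquad\text{where }\zeta=\min\Big(1,\frac k{KM}\Big)^\eta+\frac1M.$$

**Proof:** Fix the seed. Given the sites, the reports are independent with a common density $\tilde f$, the average of $f(\cdot\mid x)$ over the sites. Let $\bar f=\mathbb E\tilde f$. The information for this seed is at most $N\,\mathbb E\,\mathrm{KL}(\tilde f\,\|\,\bar f)$. Observation 2.1 gives $\tilde f/\bar f\le2N/k\le N$, which proves the first bound. For the second, we use
$$\mathbb E\,\mathrm{KL}(\tilde f\,\|\,\bar f)\le\mathbb E\,\chi^2(\tilde f\,\|\,\bar f)=\int\bar f(z)\,\frac{\mathrm{Var}\,\tilde f(z)}{\bar f(z)^2}\,dz.\tag{12}$$

Fix $z$ with $\bar f(z)>0$. Let $\varphi(x)$ be $f(z\mid x)$ divided by its maximum over all cube vertices. Then $k/(2N)\le\varphi\le1$. Let $\mu_e$ be the mean of $\varphi$ on $Q_e$, and let $\mu$ be the average of the $\mu_e$.

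For a center $\theta$ in $Q_e$, the expected value of $\varphi$ at one of its sites is $T_\rho\varphi(\theta)$, where $T_\rho$ is the noise operator and $\rho=1-2\eta$. The hypercontractive inequality $\|T_\rho\varphi\|_2\le\|\varphi\|_{1+\rho^2}$ [18, Chapter 9] gives
$$\mathbb E\,(T_\rho\varphi(\theta))^2\le\mu_e^{2/(1+\rho^2)}\le\mu_e^{1+\eta}.$$
By the law of total variance, the average of $\varphi$ over the $M$ sites of this center has variance at most $\mu_e^{1+\eta}+\mu_e/M$. Different centers and their sites are independent, and $\mu_e\le\min(1,h\mu)$. Hence
$$\frac{\mathrm{Var}\,\tilde f(z)}{\bar f(z)^2}\le\frac M{J^2\mu^2}\sum_{e=1}^h\Big(\mu_e^{1+\eta}+\frac{\mu_e}M\Big)\le\frac{\min(1,h\mu)^\eta+1/M}{J\mu}.$$
The last expression decreases in $\mu$, so we may substitute $\mu=k/(2N)$. At this value, $1/(J\mu)\le64K/k$ and $h\mu\le k/(KM)$. Insert the resulting bound in Equation 12, and average over the seed. ■

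**Theorem 4.1** *There is an absolute constant $C$ with the following property. Assume the conditions in (11). Suppose that a strongly $k$-randomizing method, with any miner, gives a $(c,K,1/2)$-reconstruction with probability at least $2/3$ on every database of implicit dimensionality at most $d^*$. Then*
$$K\ge\frac1C\left(\frac d{\ln N}+\sqrt{kd}\right).$$
*If in addition $K\ge k$ or $d^*\ge C\ln k$, then*
$$K\ge\frac1C\left(\frac d{\ln N}+\sqrt{kd}\;e^{d^*/(Cc^2)}\right).$$

**Proof:** Lemmas 4.1 and 4.2, together with $N\le32KJ$, give $K\ge d/(768\ln N)$ and $K^2\ge kd/(C\zeta)$. The first claim follows from $\zeta\le2$.

If $d^*\ge C\ln k$, then $M\ge k^2$. Under either additional assumption, therefore, $k/(KM)\le M^{-1/2}$ and $\zeta\le2M^{-\eta/2}$. This gives $K\ge\sqrt{kd}\,M^{\eta/4}/C$. Substitute $M\ge2^{d^*/100-1}$ and $\eta=(100c)^{-2}$. ■

The two theorems determine the best stretch up to a constant factor. Let $P$ be the logarithmic factor in Equation 7 for $\alpha=1/2$.

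**Corollary 4.1** *Let $d\ge C$, $2\le d^*\le\min(d,\log_2N)$, $\Delta\ge100N^2$, $2\le k\le K\le N^{0.99}/16$, and $K\ge4P^2(d+\sqrt{kd})$. Consider the values $c\ge1$ for which some strongly $k$-randomizing method gives a $(c,K,1/2)$-reconstruction, with probability at least $2/3$, on every database of implicit dimensionality at most $d^*$. Their infimum is*
$$\Theta\left(\sqrt{1+\frac{d^*}{\ln(K/\sqrt{kd})}}\right).$$

**Proof:** Put $X=K/\sqrt{kd}\ge4P^2$. Equation 7 holds as soon as $e^{Cd^*/c^2}\le\sqrt X$, which gives the upper bound. For $c\le N$, Theorem 4.1 gives $d^*/c^2\le C\ln X$. For $c>N$, the lower bound is immediate. ■

**Conclusion 4.1** *In the range of Corollary 4.1, a stretch which grows as the square root of the implicit dimensionality is unavoidable for every strongly $k$-randomizing method. Since $d^*\le\log_2N$, the required stretch is never more than $O(\sqrt{\log N})$.*

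## 5 Discussion and Future Directions

Our results separate the difficulties observed in [2] into those caused by a fixed noise level and those inherent in randomization. The conflict between outliers and dense regions is of the first kind. The effect of dimensionality is of the second kind, and it has two parts. The number of attributes determines how many similar records, about $d+\sqrt{kd}$, are needed to locate a group at all. The implicit dimensionality determines how sharply larger groups can be located.

Several questions remain open. When $K<k$ and $d^*<C\ln k$, our lower bound lacks the exponential factor, and we do not know the exact trade-off there. The lower bound does not cover interactive protocols. Definition 2.2 leaves an $\alpha$ fraction of the weight uncontrolled, so it does not directly bound objectives which are sensitive to a small amount of distant mass. Finally, we have not optimized the logarithmic factors or tested the method experimentally. A practical version would need much smaller constants.
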